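# Minimum Cost Subpartitions Need Linear Programs of Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum subpartition problem we seek $k$ disjoint nonempty vertex sets of an edge-weighted graph whose cut values have the least sum. Nagamochi and Kamidoi solved it in $O(mn+n^2\log n)$ time by dynamic programming. We prove that their theorem cannot be strengthened to a linear program of polynomial size whose constraints are independent of the weights. On the complete graph with $n$ vertices, such a program needs $2^{\Omega(\min\{k,n-k\})}$ inequalities. This holds even if the weights lie in $\{0,1,2\}$ and are supported on a forest, and even if a constant additive error below $1/2$ is allowed. For $k=\lfloor n/2\rfloor$ the optimal size is $2^{\Theta(n)}$. We also rule out approximation schemes given by such programs of size polynomial in $n$ and $1/\varepsilon$, and we show that some graphs of maximum degree three need size $2^{\Omega(n/\log n)}$ for a suitable $k$. The bounds use no complexity assumption.

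## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges. A *weight* is a function $w:E\to\mathbb R_{\ge0}$. It is a *forest weight* if its values lie in $\{0,1,2\}$ and its positive edges form a forest. For $X\subseteq V$, let $d(X)$ be the total weight of the edges with exactly one end in $X$. A *$k$-subpartition* is a family $\mathcal S$ of $k$ disjoint nonempty subsets of $V$. We study the following problem.

**Minimum Subpartition Problem**

**Input:** A graph $G$, a weight $w$ and an integer $k\in[1,n]$.
**Feasible solution:** A $k$-subpartition $\mathcal S$.
**Goal:** Minimize $cost(w,\mathcal S):=\sum_{X\in\mathcal S}d(X)$.

The minimum is denoted by $opt(w,k)$, and $opt(w,0)=0$. Nagamochi and Kamidoi [11] compute it in $O(mn+n^2\log n)$ time. They also allow the requirements $X\subseteq S$ and $d(X)\le b$; our lower bounds already hold for $S=V$ and $b=+\infty$.

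Their algorithm is a dynamic program on a tree. Dynamic programs often yield small linear programs [10], but here the tree depends on $w$. We ask whether one small linear program can serve all weights.

Following the framework in [5], a *formulation* for $(G,k)$ consists of

- a polyhedron $Q$ defined by $r$ inequalities and any number of equations,
- a point $z_{\mathcal S}\in Q$ for each $k$-subpartition $\mathcal S$, and
- an affine function $f_w$ for each weight $w$, with $f_w(z_{\mathcal S})=cost(w,\mathcal S)$ for all $\mathcal S$.

Its *size* is $r$, and its value is $lp(w)=\inf_{z\in Q}f_w(z)\le opt(w,k)$. It is *exact* if equality holds for all $w$. The number of variables, the coefficients and the time needed to construct $Q$ are unrestricted. Our main result is the following.

**[Theorem 1]** Let $1\le k\le n$ and $h=\min\{k,n-k\}$.

(i) Fix $\delta\in[0,1/2)$. Every formulation for $(K_n,k)$ with $lp(w)\ge opt(w,k)-\delta$ for all forest weights $w$ has size $2^{\Omega(h)}$ as $h\to\infty$.

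(ii) For every graph $G$, there is an exact formulation for $(G,k)$ of size $O\big(\binom nk n(n+m)\big)$.

In particular, the least size of an exact formulation for $(K_n,\lfloor n/2\rfloor)$ is $2^{\Theta(n)}$. ◇

We know of no earlier superpolynomial bound for this problem. The closest result is the exponential bound of Rothvoß [13] for matching, another problem solvable in polynomial time. His technique has since been applied to related polytopes [3], and a recent preprint [12] extends his bound to semidefinite programs. We know no reduction from matching to our problem, so we argue directly, and we treat linear programs only.

Comparing solutions that have one, three and more parity violations is an idea from [13]. Its information-theoretic forms are due to Braun and Pokutta [4] and to Göös, Jain and Watson [8], who also compare three violations with seven. What we add is a family of parity inequalities for subpartitions, a gadget that connects their tight solutions, and a form of the argument that needs only the connectivity of this gadget.

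## 2. Preliminaries

**a) Factorization**

We use the following form of a theorem of Yannakakis [15]; see also [5].

**[Lemma 2]** Suppose that a formulation of size $r$ satisfies $lp(w)\ge\gamma(w)$ for all $w$ in a set $\mathcal W$. Then there are nonnegative functions $\alpha_t,\beta_t$ $(0\le t\le r)$ such that, for all $w\in\mathcal W$ and all $k$-subpartitions $\mathcal S$,
$$2\big(cost(w,\mathcal S)-\gamma(w)\big)=\sum_{t=0}^r\alpha_t(w)\beta_t(\mathcal S).$$

**Proof.** By Farkas' lemma, $2(f_w-\gamma(w))$ agrees on $Q$ with a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Evaluate at $z_{\mathcal S}$. ◇

**b) Two formulations**

A nonempty set $X\subseteq V$ is *extreme* [14] if $d(Y)>d(X)$ whenever $\emptyset\ne Y\subsetneq X$. The extreme sets form a laminar family, because
$$d(X-Y)+d(Y-X)\le d(X)+d(Y).\tag{1}$$
They give the tree used in [11]. For polynomially bounded integer weights they can now be found in randomized near-linear time [6].

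The next lemma uses only standard tools. Its first part shows that the difficulty lies entirely in the nonconvexity of $opt(w,\cdot)$.

**[Lemma 3]** Let $G$ be a graph and $k\in[1,n]$.

(i) There is a formulation of size $O(n(n+m))$ in which $lp(w)$ is the value at $k$ of the lower convex envelope of $j\mapsto opt(w,j)$, $0\le j\le n$.

(ii) There is an exact formulation of size $O\big(\binom nk n(n+m)\big)$.

**Proof.** (i) Take variables $y_{vu}\ge0$ $(v,u\in V)$ and $x_{ve}$ $(v\in V,\ e\in E)$. Minimize $f_w=\sum_{v,e}w(e)x_{ve}$ subject to
$$\sum_v y_{vv}=k,\qquad \sum_v y_{vu}\le1\ \ (u\in V),\qquad x_{ve}\ge\pm(y_{vu}-y_{vu'})\ \ (v\in V,\ e=uu').\tag{2}$$
Given a $j$-subpartition, choose one vertex $v$ in each member $X$ and let $(y_{vu})_u$ be the incidence vector of $X$. Set the other entries of $y$ to zero and take $x$ as small as possible. This point has the correct cost and satisfies (2) with $j$ in place of $k$. Convex combinations of such points show that $lp(w)$ is at most the envelope.

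Conversely, take a solution of (2). The level sets $\{u\mid y_{vu}>\theta\}$ with $0\le\theta<y_{vv}$ are nonempty. Integrating over $\theta$ and summing over $v$, we obtain multipliers $\mu_X\ge0$ on nonempty sets with
$$\sum_X\mu_X=k,\qquad\sum_{X\ni u}\mu_X\le1\ \ (u\in V),\qquad\sum_X\mu_Xd(X)\le f_w.$$
As in [11], replace each $X$ by a minimal nonempty subset $Y$ with $d(Y)\le d(X)$. Such a $Y$ is extreme, and the three relations are preserved. The incidence matrix of a laminar family is totally unimodular. Hence $\mu$ is now a convex combination of subpartitions whose mean cardinality is $k$, and $f_w$ is at least the envelope.

(ii) For a $k$-set $R\subseteq V$, add to (2) the equations $y_{vv}=1$ $(v\in R)$. The point of each $k$-subpartition satisfies one of these systems. In the system for $R$, the level sets of $v\in R$ meet $R$ exactly in $v$. Thus $f_w\ge\sum_{v\in R}d(X_v)$, where $X_v$ is an inclusionwise minimal minimizer of $d$ subject to $X_v\cap R=\{v\}$, that is, an isolating cut [7]. By (1) and minimality, the sets $X_v$ are disjoint. Therefore $f_w\ge opt(w,k)$.

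We combine the systems as Balas [1] does. Take separate variables for each $R$, multiply the right-hand sides of its system by a new variable $\theta_R\ge0$, require $\sum_R\theta_R=1$, and add the objectives. The copy for $R$ contributes at least $\theta_R\,opt(w,k)$, so the result is exact. ◇

**c) Leaf inequalities**

For a forest weight $w$, call $v$ a *leaf* if $d(\{v\})=1$, and let $\Lambda$ be the set of leaves. Consider the spanning forest formed by the positive edges. We call $w$ *admissible* if

- every component contains at least three leaves, and
- deleting any edge of weight 1 splits its component into two parts, each containing a leaf.

Put $\ell(w)=(3k-|\Lambda|)/2$. The *excess* of a $k$-subpartition is $ex(w,\mathcal S)=2(cost(w,\mathcal S)-\ell(w))$.

**[Lemma 4]** Let $w$ be admissible. Then
$$ex(w,\mathcal S)=\sum_{X\in\mathcal S}\big(2d(X)+|X\cap\Lambda|-3\big)+\Big|\Lambda-\bigcup_{X\in\mathcal S}X\Big|,\tag{3}$$
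and every term is nonnegative. If $3k-|\Lambda|$ is odd, then $opt(w,k)\ge\ell(w)+1/2$.

**Proof.** The identity follows by counting leaves. The term of $X$ is positive if $d(X)\ge2$. If $d(X)=1$, then $X$ contains one of the two parts defined by an edge of weight 1, and hence a leaf. If $d(X)=0$, then $X$ contains a component, and hence three leaves. The last claim holds because costs are integers. ◇

The bound $opt(w,j)\ge(3j-|\Lambda|)/2$ holds for all $j$ and is affine in $j$. So the small formulation of Lemma 3(i) satisfies $lp(w)\ge\ell(w)$ for all admissible $w$. We next show that gaining any fixed part of the remaining $1/2$ requires exponential size.

## 3. Lower Bound

### 3.1 Construction

A *network* is a graph $\Gamma$ with a specified independent set of $N$ vertices, called *sites*. Its other vertices are *inner*. We build a graph $G(\Gamma)$ in three steps.

1. Replace each site $u$ by two adjacent vertices $p_u,q_u$, both joined to all neighbors of $u$.
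2. Add $N$ disjoint copies of $K_{1,3}$, called *spare claws*.
3. Add a root $\rho$ adjacent to all other vertices.

Thus $G(\Gamma)$ has $6N+1$ vertices besides the inner ones. On this graph we always take $k=4N+1$.

A site can be *off* or *on*, separately in a weight and in a subpartition:

| site $u$ | edges of weight 1 | members of the subpartition |
|---|---|---|
| off | $\rho p_u,\ p_uq_u$ | $\{q_u\}$ |
| on | $\rho p_u,\ \rho q_u$ | $\{p_u\},\ \{q_u\}$ |

An inner vertex is *idle* if its only positive edge is an edge of weight 2 to $\rho$. The edges of the spare claws always have weight 1. Edges that are not mentioned have weight 0.

A *block* consists of four distinct sites, in a given order, and a connected set $C$ of inner vertices containing a neighbor of each of them. We identify the four sites with $1,2,3,4$. A block has *weight states*, which prescribe weights, and *set states*, which prescribe members of a subpartition.

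Each of the eight even subsets $I\subseteq\{1,2,3,4\}$ is a *plain* state of both kinds. The sites in $I$ are on and the others are off. In the weight state, all vertices of $C$ are idle.

There are 12 pairs $(I,\{u,v\})$ with $I$ even, $u<v$ and $u,v\notin I$. Each pair gives three more states. In all three, a site other than $u,v$ is on if it lies in $I$ and off otherwise.

- **Claw** (weight state). A spanning tree of $C$ has weight 2 on each edge. Weight 1 is given to $\rho q_v$ and to one edge from each of $p_u,q_u,p_v$ to $C$.
- **Path** (weight state). A spanning tree of $C$ has weight 2 on each edge. Weight 1 is given to $\rho q_v$, $\rho p_v$, $p_uq_u$ and to one edge from each of $p_u,p_v$ to $C$.
- **Merged** (set state). The members are $Z=C\cup\{p_u,q_u,p_v\}$ and $\{q_v\}$.

The tree and the edges to $C$ are fixed once for each block.

Define a bipartite graph $\mathcal K$ on the 32 weight states and the 20 set states. Join each plain weight state $I$ to the plain set state $I$. For each of the 12 pairs, add the path
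$$\text{set state }I\ -\ \text{path}\ -\ \text{merged}\ -\ \text{claw}\ -\ \text{set state }I\cup\{u,v\}.$$
Then $\mathcal K$ is connected and has 56 edges.

Let $\mathcal B=(B_j)$ be a list of disjoint blocks that misses at least three sites, which we call *outside* sites.

For weight states $\mathbf x=(x_j)$ and an even set $I$ of outside sites, define a weight $w(\mathcal B,\mathbf x,I)$ as follows. Block $B_j$ is in state $x_j$, an outside site is on exactly when it lies in $I$, and inner vertices in no block are idle. Let $\mathcal W$ be the set of all weights of this form.

For set states $\mathbf y=(y_j)$ and an odd set $J$ of outside sites, define $\mathcal S(\mathcal B,\mathbf y,J)$ as follows. Block $B_j$ is in state $y_j$, and an outside site is on exactly when it lies in $J$. This gives $N+s$ members, where $s$ is the number of sites that are on and merged sites count as off. Here $s$ is odd and $s\le N$. Add the first $(s-1)/2$ spare claws as whole members, and the three leaves of every other spare claw as singletons. The total is $N+s+3N-(s-1)=k$.

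In both definitions, a block in a plain state may be removed from $\mathcal B$ and its state added to $I$ or $J$. This does not change the resulting weight or subpartition.

**[Lemma 5]** (i) Every $w\in\mathcal W$ is an admissible forest weight, and $opt(w,k)\ge\ell(w)+1/2$.

(ii) If $x_jy_j$ is an edge of $\mathcal K$ for every $j$, then
$$ex\big(w(\mathcal B,\mathbf x,I),\ \mathcal S(\mathcal B,\mathbf y,J)\big)=|I\triangle J|.$$

**Proof.** (i) The edges of weight 2 form a forest and touch no leaf. Contracting them leaves disjoint claws and one tree made of at least three paths from $\rho$, each ending in a leaf. So $w$ is an admissible forest weight.

The number of leaves is $4N$ plus the number of sites that are on, where $u,v$ count as on in a claw state and as off in a path state. This number is even and $k$ is odd, so Lemma 4 applies.

(ii) We evaluate (3). A singleton leaf contributes 0, and so does a whole spare claw. If $y_j$ is plain, its members are exactly the singleton leaves of block $j$.

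If $y_j$ is merged, its members cover all leaves of the block, and all except $Z$ are singleton leaves. The pair $(d(Z),|Z\cap\Lambda|)$ is $(0,3)$ in the claw state and $(1,1)$ in the path state. Hence every block contributes 0.

An outside site $u\in I-J$ contributes 1, since $p_u$ is an uncovered leaf. A site $u\in J-I$ contributes 1, since $\{p_u\}$ is a member with $d(\{p_u\})=2$. The other outside sites contribute 0. ◇

In Sections 3.2 and 3.3 we fix $\eta\in(0,1]$ and a formulation for $(G(\Gamma),k)$ of size $r$ such that
$$lp(w)\ge\ell(w)+\eta/2\quad\text{for all }w\in\mathcal W.\tag{4}$$
Lemma 2 then gives
$$ex(w,\mathcal S)-\eta=\sum_{t=0}^r\alpha_t(w)\beta_t(\mathcal S).\tag{5}$$

### 3.2 Changing One Block

A *layout* $\lambda=(\mathcal B,T)$ consists of $L$ disjoint blocks $B_1,\dots,B_L$ and a set $T$ of three outside sites. We show that, if $r$ is small, the terms of (5) depend little on the state of a typical block. The conditioning is that of Bar-Yossef et al. [2].

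Independently for each $j$, choose a uniformly random edge $e_j=x_jy_j$ of $\mathcal K$ and a uniformly random end $D_j$ of $e_j$. Given $D_j$, one of $x_j,y_j$ is fixed, so the two are conditionally independent.

For an index $i$, write $D=(D_j)_{j\ne i}$ and define
$$a_t(x)=\mathbb E[\alpha_t(w(\mathcal B,\mathbf x,\emptyset))\mid D,\ x_i=x],\qquad b_t(y)=\mathbb E[\beta_t(\mathcal S(\mathcal B,\mathbf y,T))\mid D,\ y_i=y].$$
By conditional independence, Lemma 5(ii) and (5),
$$\mathbb E_D\sum_t a_t(x)b_t(y)=3-\eta\quad\text{for every edge }xy\text{ of }\mathcal K.\tag{6}$$
Put
$$g_t=\min_x a_t(x)\cdot\min_y b_t(y),\qquad \Phi(\lambda,i)=\mathbb E_D\sum_t g_t,$$
where $x$ ranges over all weight states and $y$ over all set states. By (6), $0\le\Phi\le3$.

**[Lemma 6]** With $\kappa=250000$, every layout $\lambda$ satisfies
$$\frac1L\sum_{i=1}^L\Phi(\lambda,i)\ge3-\eta-\kappa\sqrt{\frac{\ln(r+1)}L}.$$

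**Proof.** Given all $e_j$ and $D_j$, draw $\tau\in\{0,\dots,r\}$ so that $\tau=t$ with probability
$$\alpha_t(w(\mathcal B,\mathbf x,\emptyset))\,\beta_t(\mathcal S(\mathcal B,\mathbf y,T))/(3-\eta).$$
These numbers sum to 1 by Lemma 5(ii) and (5). Let $\iota_i=\mathbb I(\tau;e_i\mid D_1,\dots,D_L)$, where $\mathbb I$ is mutual information in nats. The edges $e_i$ are independent given $D_1,\dots,D_L$, so
$$\sum_i\iota_i\le\mathbb I(\tau;e_1,\dots,e_L\mid D_1,\dots,D_L)\le\ln(r+1).\tag{7}$$

Fix $i$. Let $P_e$ be the law of $(D,\tau)$ given $e_i=e$, and let $P_v$ be its law given $D_i=v$. Then
$$P_{xy}(D,t)=\Pr[D]\,a_t(x)b_t(y)/(3-\eta).$$
The variable $D$ is independent of $(e_i,D_i)$, and $(D,\tau)$ is independent of $D_i$ given $e_i$. Hence
$$\iota_i=\mathbb I\big((D,\tau);e_i\mid D_i\big)=\frac1{112}\sum_e\sum_{v\in e}\mathrm{KL}(P_e\,\|\,P_v).$$
By Pinsker's inequality, $\|P_e-P_v\|_1\le\sqrt{224\,\iota_i}$ for $v\in e$. Thus $\|P_e-P_{e'}\|_1\le30\sqrt{\iota_i}$ whenever $e$ and $e'$ share an end.

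Let $M_t^+$ and $M_t^-$ be the largest and smallest values of $a_t(x)b_t(y)$ over the edges $xy$ of $\mathcal K$. Fix a spanning tree of the line graph of $\mathcal K$. The difference $M_t^+-M_t^-$ is at most the sum of the absolute differences along its 55 edges. Therefore
$$\mathbb E_D\sum_t(M_t^+-M_t^-)\le3\cdot55\cdot30\sqrt{\iota_i}\le5000\sqrt{\iota_i}.\tag{8}$$

We claim that
$$g_t\ge M_t^+-50(M_t^+-M_t^-).\tag{9}$$
This is clear if $M_t^-=0$. Otherwise all $a_t(x)$ and $b_t(y)$ are positive, and the values at two states with a common neighbor have ratio at least $M_t^-/M_t^+$. Since $\mathcal K$ is connected and has 52 vertices, any two states of the same kind are linked by at most 25 such steps. Starting from the ends of an edge attaining $M_t^+$, we get $g_t\ge M_t^+(M_t^-/M_t^+)^{50}$. Bernoulli's inequality gives (9).

By (6), (8) and (9), $\Phi(\lambda,i)\ge3-\eta-\kappa\sqrt{\iota_i}$. The lemma follows from (7) and the concavity of the square root. ◇

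### 3.3 Seven Overlapping Layouts

Fix a Fano plane on $F=\{1,\dots,7\}$. It has seven 3-element *lines*, any two of which share exactly one point. A *frame* of order $L$ consists of

- an index $i\in[1,L]$ and disjoint blocks $B_j$ for $j\in[1,L]-\{i\}$,
- distinct sites $u_1,\dots,u_7$ outside these blocks, and
- for each line $H$, a block $B^H$ that is disjoint from all $B_j$ and has the sites $u_f$ $(f\in F-H)$, in increasing order of $f$.

The seven blocks $B^H$ may overlap each other. Each line $H$ gives a layout $\lambda_H$, with $B^H$ in position $i$ and $T=\{u_f\mid f\in H\}$.

A random frame has *defect* at most $\sigma$ if the following holds for every line $H$. The law of $(\lambda_H,i)$ is within total variation distance $\sigma$ of a law under which the index is uniform and independent of the layout.

**[Lemma 7]** If $\Gamma$ has a random frame of order $L$ and defect at most $\eta/18$, then every formulation satisfying (4) has
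$$\ln(r+1)\ge\frac{\eta^2L}{36\kappa^2}.$$

**Proof.** Suppose otherwise, so that $\kappa\sqrt{\ln(r+1)/L}<\eta/6$. Sample the frame and then $D=(D_j)_{j\ne i}$. For a quantity depending on the frame, $D$ and $t$, let $\langle\cdot\rangle$ denote the expectation of its sum over $t$.

Let $g^H$ be the quantity $g_t$ of Section 3.2 for $(\lambda_H,i)$, and put $g=\sum_Hg^H$. By Lemma 6, the bound on the defect and $0\le\Phi\le3$, we have $\langle g^H\rangle\ge3-\eta-\eta/6-3\eta/18$. Hence
$$\langle g\rangle^2\ge49(3-\eta-\eta/3)^2\ge49(3-\eta)^2-98\eta.\tag{10}$$

We now bound $\langle g\rangle$ from above. Identify $f$ with $u_f$, and let $\mathcal B'=(B_j)_{j\ne i}$, with random states $\mathbf x',\mathbf y'$ as before. For even $I\subseteq F$ and odd $J\subseteq F$, let
$$\bar a(I)=\mathbb E[\alpha_t(w(\mathcal B',\mathbf x',I))\mid\text{frame},D],\qquad\bar b(J)=\mathbb E[\beta_t(\mathcal S(\mathcal B',\mathbf y',J))\mid\text{frame},D].$$
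As in (6),
$$\langle\bar a(I)\bar b(J)\rangle=|I\triangle J|-\eta.\tag{11}$$

For the layout $\lambda_H$, a plain state $I\subseteq F-H$ has $a_t(I)=\bar a(I)$ and $b_t(I)=\bar b(H\cup I)$. Let $H$ and $H'$ be lines, possibly equal. The sets $H-H'$ and $F-H'$ are even subsets of $F-H'$, so
$$g^H\le\bar a(\emptyset)\,\bar b(H),\qquad g^{H'}\le\bar a(H-H')\,\bar b(F).$$
Multiply these inequalities and sum over all 49 ordered pairs. We obtain $g^2\le\varphi\psi$, where
$$\varphi=\bar a(\emptyset)\,\bar b(F),\qquad\psi=\sum_{H,H'}\bar a(H-H')\,\bar b(H).$$
Since $(H-H')\triangle H=H\cap H'$, equation (11) gives $\langle\varphi\rangle=7-\eta$ and $\langle\psi\rangle=7(3-\eta)+42(1-\eta)$. By the Cauchy–Schwarz inequality,
$$\langle g\rangle^2\le\langle\varphi\rangle\langle\psi\rangle=(7-\eta)(63-49\eta)=49(3-\eta)^2-112\eta.$$
This contradicts (10). ◇

### 3.4 Complete Graphs

Now let $n,k,h$ be as in Theorem 1. Take any integer $L\ge1$ with $16L+13\le h$, and put $N=4L+3$ and $k_0=4N+1=16L+13$. Let $\Gamma$ be the complete bipartite graph between $N$ sites and $n-k-2N$ inner vertices. There are at least $L$ inner vertices; fix $L$ of them, $c_1,\dots,c_L$.

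Choose $i$ uniformly and, independently, order the sites uniformly at random. Give the first $4(L-1)$ sites, four at a time, to the blocks $B_j$ $(j\ne i)$, and call the last seven $u_1,\dots,u_7$. Take $C=\{c_j\}$ in $B_j$ and $C=\{c_i\}$ in each $B^H$. For every value of $i$, the layout $\lambda_H$ is uniform among the layouts whose $j$th block has $C=\{c_j\}$ for all $j$. So the defect is 0.

The graph $G(\Gamma)$ has $n-(k-k_0)$ vertices, and we regard it as a subgraph of $K_n$. Extend its weights by zero, and extend its $k_0$-subpartitions by the $k-k_0$ remaining singletons. Costs are preserved. Thus a formulation for $(K_n,k)$ gives one for $(G(\Gamma),k_0)$ with the same size and values.

At least $k_0$ members of any $k$-subpartition of $K_n$ meet $G(\Gamma)$, and restricting them to $G(\Gamma)$ does not change their cut values. By Lemma 5(i), the optimum in $K_n$ therefore satisfies
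$$opt(w,k)\ge\ell(w)+1/2\quad(w\in\mathcal W),\tag{12}$$
where $\ell(w)=(3k_0-|\Lambda|)/2$ refers to $G(\Gamma)$.

Under the hypothesis of Theorem 1(i), condition (4) holds with $\eta=1-2\delta$. Taking $L$ as large as possible in Lemma 7 gives
$$\ln(r+1)\ge\frac{(1-2\delta)^2}{36\kappa^2}\Big\lfloor\frac{h-13}{16}\Big\rfloor.$$
Together with Lemma 3(ii), this completes the proof of Theorem 1.

## 4. Applications

### 4.1 Approximation Schemes

A formulation has *ratio* $1+\varepsilon$ on a class of weights if $opt(w,k)\le(1+\varepsilon)\,lp(w)$ throughout the class. For matching, Braun and Pokutta [4] showed that approximation within $1+\varepsilon$ cannot be achieved in size polynomial in $n$ and $1/\varepsilon$. We derive the same conclusion for subpartitions.

Suppose that a formulation for $(K_n,k)$ has ratio $1+\varepsilon$ on forest weights. Use the construction of Section 3.4 with the largest $L$ for which $k_0=16L+13\le\min\{h,1/(6\varepsilon)\}$. Every $w\in\mathcal W$ has $1\le|\Lambda|\le5N$, so $0\le\ell(w)+1/2\le3k_0/2$. By (12),
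$$lp(w)\ge(1-\varepsilon)\Big(\ell(w)+\frac12\Big)\ge\ell(w)+\frac12-\frac{3\varepsilon k_0}2\ge\ell(w)+\frac14.$$
Lemma 7 with $\eta=1/2$ now yields the following.

**[Theorem 8]** Let $\varepsilon>0$ and $h'=\min\{k,\,n-k,\,1/\varepsilon\}$. Every formulation for $(K_n,k)$ with ratio $1+\varepsilon$ on forest weights has size $2^{\Omega(h')}$ as $h'\to\infty$. In particular, no family of formulations achieves this ratio for all $n,k,\varepsilon$ in size polynomial in $n$ and $1/\varepsilon$. ◇

### 4.2 Graphs of Maximum Degree Three

In terms of the number of edges, Theorem 1 gives only $2^{\Omega(\sqrt m)}$. Braun, Pokutta and Roy [5] carried the hardness of matching over to 3-regular graphs. Göös, Jain and Watson [8] used disjoint paths in sparse graphs to prove a bound of $2^{\Omega(n/\log n)}$ for independent set polytopes. A recent preprint [16] reaches exponents linear in the dimension for other polytopes, including knapsack polytopes.

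For subpartitions we need a sparse network with a random frame of small defect. We obtain one from a variant of the swap-or-not shuffle of Hoang, Morris and Rogaway [9]. The variance calculation below is theirs.

Let $N=14L$ and $s^*=\lceil11\ln N\rceil$. Take layers $0,\dots,s^*$, each a copy of $\{1,\dots,N\}$. The vertices of the last layer are the sites. Between each two consecutive layers, choose an independent uniformly random perfect matching of $\{1,\dots,N\}$. For each matched pair, insert a *switch*, namely the four edges between its copies in the two layers. Finally add inner vertices $c_1,\dots,c_L$, joined to disjoint 7-element subsets of layer 0. This defines $\Gamma$.

Set each switch straight or crossed by an independent fair coin. The settings determine $N$ vertex-disjoint paths from layer 0 to the sites, called *wires*.

Suppose that the wires from at most $N/2$ fixed starting vertices are revealed, and consider the wire from one further fixed vertex. The revealed wires fix the switches they traverse, and all other switches remain independent and fair. Each layer has $\nu\ge N/2$ *free* vertices, which lie on no revealed wire.

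Given the matchings and the revealed wires, let $\pi_s$ be the distribution of the new wire in layer $s$. It depends only on the data up to that layer. Put
$$\Psi_s=\sum_{v\text{ free}}(\pi_s(v)-1/\nu)^2.$$
A switch with one free input passes that input's probability to its free output. A switch with two free inputs $v,v'$ averages their probabilities, which lowers $\Psi_s$ by $(\pi_s(v)-\pi_s(v'))^2/2$. Each pair is matched with probability $1/(N-1)$, and the squared differences over all free pairs sum to $\nu\Psi_s$. Hence
$$\mathbb E\Psi_{s+1}=\Big(1-\frac{\nu}{2(N-1)}\Big)\mathbb E\Psi_s\le\frac34\,\mathbb E\Psi_s.$$
Since $\Psi_0\le1$, we get $\mathbb E\Psi_{s^*}\le N^{-3}$. So the expected total variation distance between $\pi_{s^*}$ and the uniform law on the free sites is at most
$$\tfrac12\sqrt{N\,\mathbb E\Psi_{s^*}}\le\frac1{2N}.\tag{13}$$

We now define the frame. Independently of the switches, choose $i$ uniformly and number the seven wires at each $c_j$ uniformly at random. For $j\ne i$, the sites of $B_j$ are the ends of wires $1,2,3,4$ at $c_j$, and its set $C$ consists of $c_j$ and the inner vertices of these wires. Let $u_f$ be the end of wire $f$ at $c_i$. Form $B^H$ in the same way from $c_i$ and its wires $f\notin H$.

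Fix a line $H$. Each block of $\lambda_H$ uses a uniformly random ordered quadruple of the wires at its $c_j$, so the list of blocks is independent of $i$. If $T$ were replaced by a uniformly random triple of outside sites, the whole layout would be independent of $i$.

To bound the effect of this replacement, condition on $i$ and the numberings, and reveal the $4L$ wires of the blocks. Then reveal the three wires leading to $T$ one at a time. At most $4L+2\le N/2$ wires are known before each of these three steps, so (13) applies to each. By the triangle inequality, the replacement changes the law by at most $3/(2N)$ in total variation, on average over the matchings. Summing over the seven lines, we see that some choice of matchings gives defect at most $11/N$. Fix such a choice.

The graph $G(\Gamma)$ is connected and has $O(L\log L)$ edges. Replace each vertex by a path with at least as many vertices as its degree, and attach its edges to distinct vertices of that path. For every large $n$, this produces a connected graph $G_n$ with exactly $n$ vertices and maximum degree three, where $L=\Theta(n/\log n)$. Put $k_n=4N+1$.

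Extend a weight $w$ of $G(\Gamma)$ to $G_n$ by giving the new edges weight $1+2\sum_ew(e)$. An optimal subpartition then cuts no new edge. The subpartitions that cut no new edge correspond, with equal costs, to those of $G(\Gamma)$. So a formulation for $(G_n,k_n)$ with additive error $\delta$ gives one for $(G(\Gamma),k_n)$ with the same size and error.

By Lemma 5(i), this formulation satisfies (4) with $\eta=1-2\delta$. For large $n$ we have $11/N\le\eta/18$, and Lemma 7 gives our last result.

**[Theorem 9]** For all sufficiently large $n$, there are a connected $n$-vertex graph $G_n$ of maximum degree three and an integer $k_n$ with the following property. For each fixed $\delta\in[0,1/2)$, every formulation for $(G_n,k_n)$ with $lp(w)\ge opt(w,k_n)-\delta$ for all nonnegative integer weights $w$ has size $2^{\Omega(n/\log n)}$. ◇
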